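# The Walls of Echo Chambers: Noisy Advertising and Truthful Communication in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giovanniello (2021) finds that, when campaign advertising is conclusive, voters on opposite sides of the political centre do not communicate truthfully, however close they are. I ask where such walls stand when advertising is noisy. States and signals are finite, the signal technology is generic with full support, and each voter hears from many senders. Apart from voters who are almost indifferent in some state, a sender's honesty is governed by a single pair of states, the one that the receiver needs to distinguish and finds hardest to. With two parties, $n$ states and unrestricted preferences, independent voters therefore form exactly $2(n-1)$ echo chambers, one for each oriented edge of a minimum spanning tree on the states. Between chambers, truth passes only from slower learners to faster ones. In large enough networks, arbitrarily small noise can preserve the central wall, make it one-way, or remove it. With three or more parties and unrestricted preferences, all chambers merge in the large-network limit.

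**Keywords:** Echo Chambers; Cheap Talk; Political Advertising; Chernoff Information.

**JEL Classification:** D72, D83, D85.

## 1 Introduction

People who pass political news to their friends choose what to pass on, and their friends know it. Giovanniello (2021) shows that this alone can divide an electorate. In her model, independent voters share what they know with independents on their own side of the centre. Two voters on opposite sides fail to do so even if their ideologies are almost the same. I call such a boundary a *wall*.

Her advertisements are conclusive: whoever sees one knows that the candidate is a moderate. This paper asks where the walls stand when campaign material can mislead. Her result suggests that preferences settle the matter, with a wall between any two voters who would vote differently in some state. This guess is wrong. The walls depend on which states the campaign leaves hard to tell apart.

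I keep her communication game and allow any finite set of states and almost any finite signal technology with full support. Call a pair of states *decisive* for a voter if she prefers different parties in the two. Her *hardest pair* is the decisive pair whose signal distributions are closest in Chernoff distance. There are three main results. All concern voters who have many senders and are not almost indifferent in any state.

First, I characterize who tells the truth to whom. The sender must agree with the receiver on her hardest pair, and his relative stakes in those two states must lie in an explicit window around hers. His preferences in all other states are irrelevant (Theorem 1).

Second, I find all the echo chambers, meaning the maximal groups of independents who can reach one another through truthful links. With two parties and unrestricted preferences, they correspond to the oriented edges of the minimum spanning tree of the states. Links between chambers run only from voters who learn slowly to voters who learn quickly (Theorem 2). In the other direction, a fixed number of senders cannot reduce a well-informed receiver's loss by a non-negligible fraction, even through partial or randomized messages (Theorem 3). With a third party and unrestricted preferences, only one chamber remains (Theorem 6).

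Third, I locate the walls on the left–right line. Giovanniello's symmetric technology is a knife-edge case. Arbitrarily near it are technologies under which truth crosses the centre in both directions, in one direction, or in neither (Theorem 4). When peers are drawn uniformly and are either truthful or ignored, a voter's rate of learning tends to zero as she approaches a wall that is closed to her (Theorem 5).

The paper belongs to the literature on truthful communication among many agents. Coughlan (2000) and Austen-Smith and Feddersen (2006) study when a committee shares all its information. In Morgan and Stocken (2008), Hagenbach and Koessler (2010), and Galeotti, Ghiglino and Squintani (2013), honesty depends on the size of bias differences. Jann and Schottmüller (2016), Bloch, Demange and Kranton (2018), and Pin (2026) study segregation, filtering and exclusive clubs in communication networks.

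Closer in mechanism are Battaglini (2017) and Chen (2025), where many senders with a common bias advise one receiver. Chen shows that a state in which they disagree with her can unravel communication. Here preferences are heterogeneous and states need not be ordered, and the question is which disagreements matter.

Two ideas are borrowed. That agents condition on the likeliest way of being pivotal is familiar from Feddersen and Pesendorfer (1997) and Myerson (2000). That the hardest pair governs the value of a large sample is shown by Moscarini and Smith (2002), building on Chernoff (1952). To my knowledge, the resulting structure of truthful communication has not been described before.

Section 2 sets out the model and Section 3 treats honest senders. Section 4 derives the chambers, and Section 5 relates them to advertising and ideology. Section 6 discusses the assumptions and adds a third party. Section 7 concludes. The Appendix contains the proofs.

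## 2 The Model

*Parties and advertising.* There are two parties, $L$ and $R$. The state $\theta$ describes their candidates. It is drawn from a set $\Theta$ of $n\ge2$ elements with probabilities $\sigma_\theta>0$. The campaign gives each voter a signal from a finite set $Y$. Signals are independent conditional on the state, with probabilities $p_\theta(y)>0$. The *technology* $p=(p_\theta)_{\theta\in\Theta}$ is exogenous and commonly known.

For states $a\ne b$, define the log-likelihood ratio and the Chernoff distance by

$$\ell_{ab}(y)=\log\frac{p_a(y)}{p_b(y)},\qquad C(a,b)=-\log\inf_{0<h<1}\sum_y p_a(y)^h\,p_b(y)^{1-h}.$$

The distance is symmetric. If $p_a\neq p_b$, it is positive and the infimum is attained at a unique $\lambda_{ab}\in(0,1)$.

**Definition 1.** A technology is *generic* if:

1. for each $a\neq b$, the numbers $\ell_{ab}(y)$, $y\in Y$, are distinct and are not all contained in one arithmetic progression;
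2. different unordered pairs of states have different Chernoff distances.

**Lemma 1.** *If $|Y|\ge3$, Lebesgue-almost every technology is generic.*

*Voters.* A voter's type is a vector $u\in\mathbb R^\Theta$, where $u_\theta\neq0$ is her gain from $L$ rather than $R$ in state $\theta$. She is a *partisan* if all the $u_\theta$ have the same sign, and an *independent* otherwise. Her *spread* is $\max_\theta|u_\theta|/\min_\theta|u_\theta|$. A large spread means that she is almost indifferent in some state.

*Information diffusion.* The types of a receiver and her peers are commonly known among them. The peers simultaneously send her private, costless messages. She then votes sincerely, choosing $L$ when indifferent. As in Giovanniello (2021), each sender acts as though her vote decided the election.

Suppose a receiver of type $r$ takes the reports of $k$ senders at face value. Write

$$s\to_k r$$

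if a sender of type $s$ finds it optimal to report every signal truthfully when the other $k-1$ do. There is thus an equilibrium in which $k$ given peers are truthful and the rest are ignored exactly when $s\to_k r$ for each of the $k$. Write $s\to r$ if $s\to_k r$ for all sufficiently large $k$.

**Definition 2.** Given $k$ and a set of independent types, an *echo chamber* is a strongly connected component of $\to_k$ on that set. In other words, it is a maximal group in which each member can reach every other through a chain of truthful links.

Partisans are left out because no message affects their vote. A chain records who can be believed by whom. Messages themselves travel one step.

## 3 Benchmark Model

This section describes a voter's mistakes when her senders are honest. A pair of states is *decisive* for an independent $r$ if $r$ has opposite signs on it. Her *hardest pair* is the decisive pair $(a,b)$ of least Chernoff distance, ordered so that $r_a>0>r_b$. Her *learning rate* is $C(r)=C(a,b)$. I drop the subscripts $ab$ when the pair is clear.

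Suppose she sees $k$ signals and one further piece of evidence, to which she assigns likelihood $\xi_\theta>0$ in state $\theta$. Holding that evidence fixed, let $\varepsilon_\theta(\xi)$ be the probability that she votes against her true preference in state $\theta$.

**Lemma 2.** *Fix a generic technology and $H\ge1$. Let $k\to\infty$, and let $r$ vary with $k$ with fixed signs, hardest pair $(a,b)$ and spread $e^{o(k)}$. Put $C=C(a,b)$ and $t=\log(\xi_a/\xi_b)$. There are $\delta>0$ and numbers $N_k=|r_b|e^{-kC+o(k)}$, independent of $\xi$, such that*

$$\sigma_a r_a\,\varepsilon_a(\xi)=N_k\left(\frac{e^{-(1-\lambda)t}}{1-\lambda}+o(1)\right),\qquad \sigma_b|r_b|\,\varepsilon_b(\xi)=N_k\left(\frac{e^{\lambda t}}{\lambda}+o(1)\right),$$

*and eventually $\varepsilon_\theta(\xi)\le e^{-k(C+\delta)}$ for every other $\theta$. The estimates are uniform over all $\xi$ with $\max_\theta\xi_\theta/\min_\theta\xi_\theta\le H$ and over all ways of breaking ties.*

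In particular, a fixed voter's expected loss, relative to knowing the state, is $e^{-kC(r)+o(k)}$. This much is known (Moscarini and Smith, 2002). The analysis of incentives needs the dependence on $t$, because a sender chooses $t$ when he chooses his report.

## 4 Echo Chambers

### 4.1 Pairwise Communication

For a pair $(a,b)$, define

$$\Delta=\min_{y\ne y'}|\ell(y)-\ell(y')|,\qquad \omega=\log\left(\frac{\lambda}{1-\lambda}\cdot\frac{e^{(1-\lambda)\Delta}-1}{1-e^{-\lambda\Delta}}\right).$$

The number $\Delta$ is the size of the smallest possible lie. One always has $0<\omega<\Delta$, and $\omega=\Delta/2$ when $\lambda=1/2$.

If $r$ has hardest pair $(a,b)$ and $s_a>0>s_b$, let

$$d(s,r)=\log\frac{|s_b|}{s_a}-\log\frac{|r_b|}{r_a}.$$

This is how much more evidence for $a$ against $b$ the sender needs than the receiver before he prefers $L$.

**Theorem 1.** *Fix a generic technology and $\epsilon>0$. There are $\eta>0$ and $k_0$ with the following property. Let $k\ge k_0$, let $r$ and $s$ have spread at most $e^{\eta k}$, and let $r$ be an independent with hardest pair $(a,b)$.*

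*(i) If $s_a>0>s_b$ and $\omega-\Delta+\epsilon\le d(s,r)\le\omega-\epsilon$, then $s\to_k r$.*

*(ii) If $s\to_k r$, then $s_a>0>s_b$ and $\omega-\Delta-\epsilon\le d(s,r)\le\omega+\epsilon$.*

**Proof.** See Appendix. ∎

A report matters only when the receiver is still undecided after hearing everyone else. In that event she is almost certainly torn between $a$ and $b$. Honesty therefore requires agreement in direction on these two states, and a distance within a window of length $\Delta$. The sender may oppose her in every other state.

The bound on spreads excludes few voters. If types are uniform on $[-1,1]^\Theta$, it excludes a share of at most $ne^{-\eta k}$.

### 4.2 Social Networks and Echo Chambers

Join every two states by an edge of length $C(a,b)$, and let $\mathcal T$ be the spanning tree of least total length. It is unique for a generic technology. Let $\mathcal E_k$ be the set of all independent types with spread at most $e^{\eta k}$, and let $\Gamma_{ab}$ be the set of those with hardest pair $(a,b)$.

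**Theorem 2.** *For a generic technology there are $\eta>0$ and $k_0$ such that the following hold for every $k\geq k_0$.*

*(i) $\mathcal E_k$ consists of exactly $2(n-1)$ echo chambers, namely $\Gamma_{ab}$ and $\Gamma_{ba}$ for each edge $\{a,b\}$ of $\mathcal T$.*

*(ii) Any two members of a chamber are joined, inside it, by a chain of links that are truthful in both directions.*

*(iii) If $s$ and $r$ are in different chambers and $s\to_k r$, then $C(s)<C(r)$.*

**Proof.** See Appendix. ∎

Independents have $2^n-2$ possible patterns of preference across states, yet they form only $2(n-1)$ chambers. Members of a chamber share the same hardest question and want the same thing from its answer. The prior plays no role.

For an example, take three states with $C(1,2)<C(2,3)<C(1,3)$. In a large network the types $(1,-1,1)$ and $(1,-1,-1)$ are truthful to each other, although they disagree in state 3. The first is also truthful to $(-1,-1,1)$, whose hardest pair is $(3,2)$. She is not truthful in return, because she wants $R$ in both of the states that he confuses.

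Like Giovanniello's theorem, Theorem 2 concerns full honesty. The next result shows that coarser messages do not help a fixed group of senders who fail the condition on direction.

**Theorem 3.** *Fix a generic technology, an independent $r$ with hardest pair $(a,b)$, and finitely many peers, none of whose types satisfies $s_a>0>s_b$. For each $k$, take any equilibrium in which $k$ further peers are truthful. The fixed peers may use any finite message sets and mixed strategies. Then the receiver's expected loss, divided by her expected loss with the $k$ truthful peers alone, tends to one.*

**Proof.** See Appendix. ∎

The theorem covers partisans, the mirror chamber $\Gamma_{ba}$, and every chamber that learns faster than $r$. By contrast, one more truthful peer multiplies her loss by $e^{-C(r)}<1$ in the limit.

## 5 Echo Chambers and Parties' Advertising

Now let a voter with bliss point $i\in[0,1]$ have type $u_\theta=v_\theta-i$, where $v_\theta\in(0,1)$ is the midpoint between the two candidates. Up to a factor of two, these are Giovanniello's preferences for voters located between the candidates. I identify voters with their bliss points and ignore the finitely many that equal a midpoint.

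In her model each candidate is a moderate ($m$) or an extremist ($e$). Writing $L$'s candidate first,

$$v_{em}<v_{ee}=v_{mm}=\tfrac12<v_{me}.$$

A moderate's advertisement reaches each voter with probability $x\in(0,1)$, and extremists are not advertised. Let $\bar x=1-x$ and order the signals as (no advertisement, only $L$'s, only $R$'s, both). Her technology $p^x$ is

$$p_{ee}=(1,0,0,0),\quad p_{me}=(\bar x,x,0,0),\quad p_{em}=(\bar x,0,x,0),\quad p_{mm}=(\bar x^2,x\bar x,x\bar x,x^2).$$

It does not have full support, but it is a limit of generic technologies.

### 5.1 The Content of Advertising

Let $\bar v$ be a midpoint other than the smallest or the largest. Its two *sides* are the intervals between $\bar v$ and the neighbouring midpoints. All voters on one side have the same hardest pair.

A side is *closed* if, for each $r$ on it and each $s$ beyond $\bar v$, the relation $s\to_k r$ fails for all large $k$. It is *open* if $s\to r$ whenever such $r$ and $s$ are close enough to $\bar v$.

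**Theorem 4.**

*(i) Under a generic technology, a side of $\bar v$ is closed if its hardest pair contains a state with midpoint $\bar v$, and is open otherwise.*

*(ii) In the four-state model with a generic technology, the left side of the centre is open exactly when the state nearest to $em$ in Chernoff distance is $me$. The right side is open exactly when the state nearest to $me$ is $em$.*

*(iii) For every $x\in(0,1)$, each of the four combinations of open and closed sides holds on a set of technologies of positive measure in every neighbourhood of $p^x$.*

**Proof.** See Appendix. ∎

The wall stands when a voter's last doubt is whether the candidates differ at all, since the two camps disagree about how to vote when they do not. It falls when her last doubt is which candidate is the moderate. Under $p^x$ these doubts vanish at the same exponential rate, so a small amount of noise decides between them. In part (iii) the noise is fixed first and the network then grows.

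**Remark 1.** Suppose a signal consists of two conditionally independent, informative, full-support components, each depending only on one candidate's type. The sum defining $C(me,em)$ is then the sum defining $C(me,ee)$ multiplied by a factor below one. Hence $C(me,em)>C(me,ee)$, and likewise $C(me,em)>C(em,ee)$. Both sides are therefore closed under all nearby generic technologies, so Giovanniello's wall survives this kind of noise. The perturbations that open it in the proof let voters occasionally credit an advertisement to the wrong party.

### 5.2 The Reach of Advertising

The volume of noisy advertising, unlike its content, does not move the walls. Suppose each voter receives a signal with probability $\kappa\in(0,1)$, independently of the state, and a blank otherwise. Then $e^{-C(a,b)}$ becomes $1-\kappa+\kappa e^{-C(a,b)}$. The ranking of pairs is unchanged. Provided the technology remains generic, so are the tree and the chambers.

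The walls do limit how much advertising reaches a voter through her peers. Giovanniello measures the share of credible peers by an exogenous degree of homophily $\beta$. Here that share can be derived. For an independent $i$ with hardest pair $(a,b)$, let $\beta(i)$ be the length of the interval

$$\left\{s\in(v_b,v_a):\ \omega-\Delta<\log\frac{s-v_b}{v_a-s}-\log\frac{i-v_b}{v_a-i}<\omega\right\}.\tag{1}$$

**Theorem 5.** *Fix a generic technology and an independent $i$. Draw the bliss points of her $K$ peers independently and uniformly from $[0,1]$. Among equilibria in which each peer is truthful or ignored, let $k^*$ be the largest number of truthful peers and $\mathcal L^*$ her expected loss with that number. Then, in probability as $K\to\infty$,*

$$\frac{k^*}{K}\to\beta(i),\qquad -\frac1K\log \mathcal L^*\to\beta(i)\,C(a,b).$$

*Moreover, $0<\beta(i)\le e^{\Delta}\min\{i-v_b,\ v_a-i\}$.*

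**Proof.** See Appendix. ∎

With honest peers, all voters on one side of a midpoint would learn at the same rate. With strategic peers, the rate falls to zero as a voter approaches the midpoint from a closed side. If the central wall stands, the most centrist voters can believe only a vanishing share of their peers.

## 6 Discussion

Some genericity is needed. Take three equally likely states in which a binary signal equals one with probabilities $1/4$, $1/2$ and $3/4$. The receiver $(1,-1,1)$ votes for $L$ when her signals are sufficiently lopsided in either direction. A pivotal sender therefore secures $L$ by siding with the majority of the other signals, and his own signal is his best guess of that majority. So even the partisan $(1,1,1)$ is truthful, for every $k$. Two hardest pairs balance each other here, much as two dimensions do in Chakraborty and Harbaugh (2010).

The results do not describe all equilibria. If a large share of the senders garble their signals, the hardest pair itself can change, and Theorem 3 does not cover that case. Nor do I solve for the parties' choice of technology.

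### 6.1 A Third Party

Let there be finitely many parties, at least three. A type now specifies a payoff $u(g,\theta)$ for each party $g$ and state $\theta$, with no ties within a state. All such types are allowed. A voter is an independent if her favourite party is not the same in all states. She breaks ties in any fixed way, and the game is otherwise unchanged.

**Theorem 6.** *With at least three parties and a generic technology, any two independents are joined by a finite chain of independents in which consecutive members are truthful to each other for all large $k$. Thus the relation $\to$ has a single echo chamber.*

**Proof.** See Appendix. ∎

With two parties, a sender who is truthful about a pair of states must himself need to distinguish them. This is why he cannot learn faster than his receiver. With three, he can sincerely help her choose between $L$ and $R$ while favouring the third party in both states. Learning rates then no longer order the links, and the chambers merge.

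## 7 Conclusion

In large networks with generic noisy advertising, a voter can believe those who agree with her closely enough on the question she finds hardest. With two parties and unrestricted preferences, this organizes independents along the minimum spanning tree of the states and makes every link between chambers one-way. On the left–right line, whether the centre divides voters depends on the kind of confusion that a campaign leaves behind. A natural next step is to let parties choose that confusion, knowing that it determines who can believe whom.

## Appendix

**Proof of Lemma 1.** Draw the technology uniformly. For distinct signals $y_1,y_2,y_3$, the differences $\ell_{ab}(y_2)-\ell_{ab}(y_1)$ and $\ell_{ab}(y_3)-\ell_{ab}(y_1)$ have a joint density. Almost surely they are nonzero and have an irrational ratio. This gives condition 1.

For condition 2, take two different pairs and write the first as $\{a,b\}$, with $a$ outside the second. Fix every distribution except $p_a$. As an infimum of concave functions, $e^{-C(a,b)}$ is concave in $p_a$. It attains its maximum only at $p_a=p_b$, so it decreases strictly along every ray from $p_b$. Its level sets are therefore null, and Fubini's theorem applies. ∎

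**Proof of Lemma 2.** Let $z\in Y^k$ be the signals and $P_\theta(z)$ their probability in state $\theta$. Put

$$S=\sum_{j=1}^k\ell(z_j),\qquad \tau=\log\frac{\sigma_b|r_b|}{\sigma_ar_a}=o(k).$$

The vote follows the sign of $\sum_c\sigma_cr_c\xi_cP_c(z)$.

*Step 1: only two states matter.* Since $\min\{P,Q\}\le P^hQ^{1-h}$ for $0<h<1$, any two states satisfy

$$\sum_z\min\{P_c(z),P_{c'}(z)\}\le e^{-kC(c,c')}.$$

Choose $\delta>0$ so that every decisive pair other than $\{a,b\}$ has distance at least $C+3\delta$.

Fix the true state $\theta$. Call a state $c$ *live* at $z$ if $P_c(z)\ge e^{-\delta k}P_\theta(z)$. The state $\theta$ is always live. Let $F_\theta$ be the event that both members of some decisive pair other than $\{a,b\}$ are live. Where $c$ and $c'$ are live, $P_\theta\le e^{\delta k}\min\{P_c,P_{c'}\}$. Hence

$$P_\theta(F_\theta)\le n^2e^{-k(C+2\delta)}.$$

The weights $\sigma_c|r_c|\xi_c$ have ratios $e^{o(k)}$. So, for large $k$, the terms of the states that are not live add up, in absolute value, to at most $\gamma_k=e^{-\delta k/2}$ times the absolute value of the term of $\theta$.

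Outside $F_\theta$ there are two cases.

1. The payoff $r$ has the same sign on all live states. Then she votes correctly.
2. The live states are exactly $a$ and $b$. No third state can be live, because it would form a decisive pair with one of them.

If $\theta\notin\{a,b\}$, only case 1 is possible. This proves the bound on $\varepsilon_\theta$.

If $\theta\in\{a,b\}$, compare her vote with the rule "vote $L$ if and only if $S+t\ge\tau$", which keeps only the terms of $a$ and $b$. In case 1 the other member of the pair is not live, so this rule is also correct. In case 2 the two agree unless $|S+t-\tau|\le2\gamma_k$. Therefore

$$P_b(S\ge\tau-t+3\gamma_k)-P_b(F_b)\ \le\ \varepsilon_b\ \le\ P_b(S\ge\tau-t-3\gamma_k)+P_b(F_b).$$

The same argument bounds $\varepsilon_a$ by the corresponding lower tails under $P_a$.

*Step 2: the tails.* I use the following case of a theorem of Petrov (1965), which is a uniform version of Bahadur and Ranga Rao (1960).

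> Let $X_1,X_2,\dots$ be i.i.d. with finitely many values, not all contained in one arithmetic progression, and let $\Lambda(h)=\log \mathbb E e^{hX_1}$. Uniformly for $w$ in compact subsets of $(\mathbb EX_1,\max X_1)$,
> $$\Pr\Big(\sum_{j\le k}X_j\ge kw\Big)=\frac{e^{-kI(w)}}{h_w\sqrt{2\pi k\Lambda''(h_w)}}\,(1+o(1)),$$
> where $\Lambda'(h_w)=w$ and $I(w)=wh_w-\Lambda(h_w)$.

Apply this to $\ell$ under $p_b$, for $w$ near zero. Here $\Lambda(h)=\log\sum_yp_a(y)^hp_b(y)^{1-h}$, so $h_0=\lambda$ and $I(0)=C$.

Under $p_a$, the variable $-\ell$ has cumulant function $\Lambda(1-h)$. With the same $I$ and $h_w$, the theorem therefore also gives

$$P_a(S\le kw)=\frac{e^{kw-kI(w)}}{(1-h_w)\sqrt{2\pi k\Lambda''(h_w)}}\,(1+o(1)).$$

Since $I'(w)=h_w$ and $\tau=o(k)$, we have $kI((\tau-t)/k)=kI(\tau/k)-\lambda t+o(1)$ uniformly for bounded $t$. Set

$$M_k=\frac{e^{-kI(\tau/k)}}{\sqrt{2\pi k\Lambda''(\lambda)}}=e^{-kC+o(k)}.$$

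Then, uniformly for bounded $t$,

$$P_b(S\ge\tau-t)=M_k\Big(\frac{e^{\lambda t}}{\lambda}+o(1)\Big),\qquad P_a(S\le\tau-t)=e^{\tau}M_k\Big(\frac{e^{-(1-\lambda)t}}{1-\lambda}+o(1)\Big).\tag{2}$$

The probabilities $P_\theta(F_\theta)$ are negligible relative to both $M_k$ and $e^\tau M_k$. Since $\sigma_ar_ae^\tau=\sigma_b|r_b|$, the lemma follows with $N_k=\sigma_b|r_b|M_k$. ∎

**Proof of Theorem 1.** Suppose the theorem fails for some $\epsilon$. Then there is a sequence of counterexamples with $k\to\infty$ and spreads $e^{o(k)}$. Pass to a subsequence on which the signs of $r$ are fixed and the same part fails. Multiply $s$ by a positive number so that

$$A=s_a/r_a,\qquad B=s_b/r_b$$

satisfy $|A|+|B|=1$. Pass to a further subsequence on which $(A,B)\to(A^*,B^*)$.

Consider a sender who sees $y$ and reports $y'$. The receiver has $k$ other signals, including her own, and treats his report as evidence with $\xi_\theta=p_\theta(y')$. Up to a positive factor and an additive term, neither of which depends on $y'$, his payoff is

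$$-\sum_\theta p_\theta(y)\,\frac{s_\theta}{r_\theta}\,\sigma_\theta|r_\theta|\,\varepsilon_\theta(\xi).$$

We have $|s_\theta|\le e^{o(k)}|s_b|\le e^{o(k)}|r_b|$. By Lemma 2, the states other than $a$ and $b$ therefore contribute $o(N_k)$. His payoff is $N_k\big(V_y(\ell(y'))+o(1)\big)$, where

$$V_y(t)=-A\,p_a(y)\frac{e^{-(1-\lambda)t}}{1-\lambda}-B\,p_b(y)\frac{e^{\lambda t}}{\lambda},\qquad V_y'(t)=p_b(y)e^{\lambda t}\big(Ae^{\ell(y)-t}-B\big).\tag{3}$$

For $h\ne0$ define

$$\phi(h)=\frac{\int_0^he^{w}e^{-\lambda w}\,dw}{\int_0^he^{-\lambda w}\,dw}.$$

This is a weighted average of $e^w$ between $0$ and $h$. Hence $\phi$ is increasing and $1<\phi(\Delta)<e^\Delta$. Direct integration gives $\phi(\Delta)=e^\omega$ and $\phi(-\Delta)=e^{\omega-\Delta}$.

With $h=\ell(y)-\ell(y')$, the gain from honesty is

$$V_y(\ell(y))-V_y(\ell(y'))=p_b(y)e^{\lambda\ell(y)}\int_0^he^{-\lambda w}(Ae^w-B)\,dw.$$

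This equals a positive constant, depending only on the technology, the pair and $(y,y')$, times

$$\operatorname{sgn}(h)\,\big(A\phi(h)-B\big).\tag{4}$$

Every lie has $|h|\ge\Delta$, and both $h=\Delta$ and $h=-\Delta$ occur. Also, $s_a>0>s_b$ means that $A,B>0$, and in that case $d(s,r)=\log(B/A)$.

If the hypothesis of (i) holds along the sequence, then $A^*>0$ and $A^*\phi(-\Delta)<B^*<A^*\phi(\Delta)$. So (4) has a positive limit for every lie, and $s\to_kr$ eventually. This is a contradiction.

If the hypothesis of (ii) holds, taking limits with $h=\pm\Delta$ gives

$$A^*\phi(-\Delta)\le B^*\le A^*\phi(\Delta).$$

This forces $A^*\ge0$. If $A^*=0$ then $B^*=0$, which is impossible. Thus $A^*,B^*>0$ and $\log(B^*/A^*)\in[\omega-\Delta,\omega]$. The conclusion of (ii) then holds eventually, which is again a contradiction. ∎

From here on, fix $\epsilon_0>0$ with $2\epsilon_0<\min\{\omega,\Delta-\omega\}$ for every ordered pair of states. Theorem 1(i), with $\epsilon=\epsilon_0$, applies whenever $s_a>0>s_b$ and $|d(s,r)|\le\epsilon_0$.

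**Proof of Theorem 2.** Take $\eta$ and $k_0$ from Theorem 1 with $\epsilon=\epsilon_0$.

The shortest edge leaving any nonempty proper subset of $\Theta$ belongs to $\mathcal T$. This is the standard cut property. If the edge were missing, adding it would create a cycle containing a longer edge across the same cut, and exchanging the two would shorten the tree. Every hardest pair is therefore an edge of $\mathcal T$.

Conversely, delete an edge $\{a,b\}$ from $\mathcal T$. Consider the type equal to $1$ on the component of $a$ and $-1$ on the component of $b$. Its only decisive tree edge is $\{a,b\}$, so it lies in $\Gamma_{ab}$. The sets in (i) are thus nonempty and partition $\mathcal E_k$.

Let $s\in\mathcal E_k$, $r\in\Gamma_{ab}$ and $s\to_kr$. By Theorem 1(ii), $s_a>0>s_b$. So $\{a,b\}$ is decisive for $s$, and $C(s)\le C(r)$. Distances are distinct, so equality implies $s\in\Gamma_{ab}$. This proves (iii), and shows that no cycle of links meets two of the sets.

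For $u\in\Gamma_{ab}$ and $w\in[0,1]$, the type with coordinates $\operatorname{sgn}(u_\theta)|u_\theta|^w$ also lies in $\Gamma_{ab}$. Moving $w$ from $1$ to $0$ in small steps joins $u$ to its sign vector by links with $|d|\le\epsilon_0$. These links are truthful in both directions. Any two sign vectors in $\Gamma_{ab}$ have $d=0$, so they are linked in both directions too. This proves (ii) and completes (i). ∎

**Proof of Theorem 3.** Let $Q^j_\theta$ be the distribution of the message of the fixed peer $j$ in state $\theta$. Consider only messages $\mu$ that he sends with positive probability. Their likelihood ratios are at most $H_0=\max_{\theta,\theta',y}p_\theta(y)/p_{\theta'}(y)$. Put

$$t_j(\mu)=\log\frac{Q^j_a(\mu)}{Q^j_b(\mu)},\qquad \rho_j=\sum_\mu Q^j_a(\mu)^\lambda Q^j_b(\mu)^{1-\lambda}=\mathbb E_ae^{-(1-\lambda)t_j}=\mathbb E_be^{\lambda t_j}.$$

Then $1/H_0\le\rho_j\le1$ and $\min_\mu t_j\le0\le\max_\mu t_j$.

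Every profile of such messages has positive probability, so the receiver uses Bayes' rule. Apply Lemma 2 to her $k+1$ truthful signals, with the profile as the further evidence. Averaging over profiles, her loss is

$$N_{k+1}\left(\frac{\prod_j\rho_j}{\lambda(1-\lambda)}+o(1)\right).$$

Without the fixed peers, the product is replaced by one. It therefore suffices to show that each $\rho_j\to1$.

Let $s$ be the type of peer $j$, and put $A=s_a/r_a$ and $B=s_b/r_b$. Average over the other fixed peers' messages and argue as for (3). Up to a term that does not depend on $\mu$, his payoff from $\mu$ after signal $y$, weighted by the probability of $y$, is

$$N_{k+1}\Big(\prod_{j'\ne j}\rho_{j'}\Big)\big(V_y(t_j(\mu))+o(1)\big),$$

uniformly in $\mu$. By assumption, $A$ and $B$ are nonzero and not both positive.

Suppose they have opposite signs. By (3), $V_y'$ has the same sign for all $y$ and is bounded away from zero on $[-\log H_0,\log H_0]$. Each message used is optimal after some signal. Hence $\max t_j-\min t_j\to0$, and $\rho_j\to1$.

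Suppose both are negative, and let $G=|A|/(1-\lambda)+|B|/\lambda$. Under his equilibrium strategy,

$$\sum_y\mathbb E[V_y(t_j)\mid y]=G\rho_j.$$

He could instead ignore his signal and randomize over his messages so that $t_j$ has mean zero. The function $\sum_yV_y$ is convex and equals $G$ at zero, so this deviation yields at least $G$. Equilibrium therefore requires $\rho_j\ge1-o(1)$. ∎

**Proof of Theorem 4.** (i) Take $r$ on the left side, with hardest pair $(a,b)$. Then $v_b<r<\bar v\le v_a$.

If $v_a=\bar v$, every $s>\bar v$ has $s_a<0$, and the side is closed by Theorem 1(ii). If $v_a>\bar v$, every $s$ near $\bar v$ has $s_a>0>s_b$, and $d(s,r)$ tends to zero as $r$ and $s$ approach $\bar v$. The side is then open by Theorem 1(i). The right side is symmetric.

(ii) An independent to the left of the centre prefers $R$ only in state $em$. Her hardest pair consists of $em$ and the state nearest to it. That state has midpoint $1/2$ unless it is $me$. The right side is symmetric.

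(iii) The function $\rho(p,q)=\inf_{0<h<1}\sum_yp(y)^hq(y)^{1-h}$ is continuous on pairs of distributions, including those with zeros. It is upper semicontinuous as an infimum of continuous functions. For lower semicontinuity at $(p,q)$, keep only the signals in their common support. The remaining sum converges uniformly in $h$ along any sequence tending to $(p,q)$.

Write $\rho(a,b)$ for $\rho(p_a,p_b)=e^{-C(a,b)}$. Fix small nonzero $\delta_1,\delta_2$, leave $p_{ee}$ unchanged, and set

$$p_{me}=(\bar x,\ x-\zeta,\ \zeta,\ 0),\qquad p_{em}=(\bar x,\ \zeta,\ x-\zeta,\ 0),$$

$$p_{mm}=(\bar x^2,\ x\bar x+\delta_1,\ x\bar x+\delta_2,\ x^2-\delta_1-\delta_2).$$

Then

$$\rho(me,ee)=\rho(em,ee)=\bar x,\qquad \rho(me,em)=\bar x+2\sqrt{\zeta(x-\zeta)}.$$

At $\zeta=0$ we have $p_{mm}\le p_{me}$ on the support of $p_{me}$. So $\rho(me,mm)$ is the mass that $p_{mm}$ gives this support, which is $\bar x+\delta_1$. Similarly, $\rho(em,mm)=\bar x+\delta_2$.

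Now take $\zeta>0$ sufficiently small. The state nearest to $me$ is $em$ if $\delta_1<0$, and is $mm$ if $\delta_1>0$. The state nearest to $em$ is $me$ if $\delta_2<0$, and is $mm$ if $\delta_2>0$.

These comparisons are strict. By continuity they persist on a nonempty open set of nearby full-support technologies, almost all of which are generic by Lemma 1. By (ii), the four choices of signs give the four combinations. ∎

**Proof of Theorem 5.** Let $W^-$ and $W^+$ be the intervals obtained from (1) by moving both bounds inwards and outwards, respectively, by $\epsilon$. Take $\epsilon$ small enough that $W^-$ has length greater than $\beta(i)/2$, and take $\eta$ from Theorem 1.

With probability at least $1-2n/K$, every peer is at distance at least $K^{-2}$ from every midpoint. The peers' spreads are then at most $K^2$. For large $K$, this is below $e^{\eta k}$ for all $k\ge\beta(i)K/2$.

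With probability tending to one, at least $\beta(i)K/2$ peers lie in $W^-$. By Theorem 1(i), they can all be truthful together. By Theorem 1(ii), every truthful group that is at least as large lies in $W^+$. The law of large numbers, followed by $\epsilon\to0$, gives $k^*/K\to\beta(i)$. Lemma 2 then gives the rate for the loss.

Finally, every $s$ in (1) satisfies $s-v_b\le e^\Delta(i-v_b)$ and $v_a-s\le e^\Delta(v_a-i)$. This bounds $\beta(i)$. ∎

**Proof of Theorem 6.** A pair of states is now decisive if the voter's favourites in them differ. Her hardest pair $\{a,b\}$ is the shortest edge leaving the set of states that have the same favourite as $a$. It is therefore an edge of $\mathcal T$. Her *label* consists of this edge and her favourite at each end. Call two types *connected* if they are joined by a finite chain of independents along which $\to$ holds in both directions.

*Step 1: incentives.* Fix $r$ and $s$. Let $f(\theta)$ be the favourite of $r$, and let $g(w)$ be the party that maximizes

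$$\sigma_ae^w\,r(g,a)+\sigma_b\,r(g,b).$$

There are no ties within a state, so $g$ is a step function, uniquely defined away from finitely many jumps. It equals $f(b)$ for very negative $w$ and $f(a)$ for large $w$. Other parties may be chosen in between.

Repeat Step 1 of the proof of Lemma 2. Outside $F_\theta$, either all live states have the same favourite and she votes for it, or the live states are exactly $a$ and $b$. Thus states other than $a$ and $b$ contribute $O(e^{-k(C+\delta)})$ to the sender's incentives.

In states $a$ and $b$, outside $F_\theta$, she votes for $g(S+t)$ unless $S+t$ is within $o(1)$ of a jump. In the first case this holds because $|S|\ge\delta k$, with the sign favouring the true state. In the second, the states that are not live have posterior probability $o(1)$. Moreover, on the compact segment of beliefs between $a$ and $b$, the gap between her two best options is continuous and vanishes only at the jumps.

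Let $D_\theta(w)=s(f(\theta),\theta)-s(g(w),\theta)$. Then $D_a$ is a step function that vanishes for large $w$, and $D_b$ is one that vanishes for very negative $w$. Apply (2) with $\tau=0$ at each jump. Up to a constant, the sender's payoff is $M_k(V_y(\ell(y'))+o(1))$, where $V_y$ is as in (3) with

$$A=(1-\lambda)\sigma_a\int D_a(w)e^{(1-\lambda)w}\,dw,\qquad B=\lambda\sigma_b\int D_b(w)e^{-\lambda w}\,dw.$$

By (4), $s\to r$ whenever $A,B>0$ and $|\log(B/A)|\le\epsilon_0$.

If $g$ jumps from $g_j^-$ to $g_j^+$ at $w_j$, the integrals are

$$A=\sum_j e^{-\lambda w_j}\sigma_ae^{w_j}\big[s(g_j^+,a)-s(g_j^-,a)\big],\qquad B=\sum_je^{-\lambda w_j}\sigma_b\big[s(g_j^-,b)-s(g_j^+,b)\big].\tag{5}$$

When $s=r$, indifference at each $w_j$ gives $A=B$. The common value is positive, since then $D_a\ge0$, strictly so for very negative $w$.

*Step 2: voters with the same label are connected.* Fix a strict ranking of the parties in each state. The types with these rankings form an open convex set and share a label. On this set, $A$ and $B$ are continuous in $(r,s)$ by dominated convergence, because the jumps are locally bounded and $g$ converges away from them. By Step 1, each type is therefore linked in both directions to all sufficiently close types. Hence all types with these rankings are connected.

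Call $r$ *simple* if $g$ has one jump, say from $R$ to $L$. For a simple receiver, (5) reduces the condition of Step 1 to the two-party condition $s_a>0>s_b$, $|d(s,r)|\le\epsilon_0$. Here the types in that condition are the payoff differences between $L$ and $R$.

Given any independent, add large amounts to the payoff of her favourite at $a$ and to that of her favourite at $b$. This preserves her rankings and makes her simple. Choose the amounts so that the differences between these two parties have the same absolute value at $a$ and at $b$. Any two resulting types with the same label have $d=0$, so they are linked in both directions.

*Step 3: labels on the same edge are connected.* Take any three parties $L,R,T$. In this step and the next, give all other parties distinct payoffs below $-3$. Deleting $\{a,b\}$ splits $\mathcal T$ into two components. Let payoffs be constant on each, with the following values at $(a,b)$:

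| | $L$ | $R$ | $T$ |
|---|---|---|---|
| $r$ | $(1,-1)$ | $(0,0)$ | $(1-\zeta,-1-\zeta)$ |
| $s$ | $(1-\zeta,-1-\zeta)$ | $(0,0)$ | $(1,-1)$ |

For small $\zeta>0$ both voters are simple, with favourites $(L,R)$ and $(T,R)$. In both directions the signs agree and $|d|=\log\frac{1+\zeta}{1-\zeta}\le\epsilon_0$, so they are linked.

Thus the favourite at either end can be replaced by any party other than the favourite at the opposite end. With at least three parties, such replacements connect all ordered pairs of distinct parties.

*Step 4: adjacent edges are connected.* Let $\{a,b\}$ and $\{b,c\}$ be edges of $\mathcal T$ with $C(a,b)<C(b,c)$. Deleting both leaves three components. Let payoffs be constant on each, with the following values at $(a,b,c)$:

| | $L$ | $R$ | $T$ |
|---|---|---|---|
| $r$ | $(0,-1,0)$ | $(-1,0,-3)$ | $(-3,-\frac12,-\frac12)$ |
| $s$ | $(0,-1,0)$ | $(-1,0,-3)$ | $(1,1,-2)$ |

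The favourites of $r$ are $(L,R,L)$, so her hardest pair is $\{a,b\}$. She is simple, because $R$ dominates $T$ on that pair. There the difference between $L$ and $R$ is $(1,-1)$ for both voters. Hence $s\to r$.

The favourites of $s$ are $(T,T,L)$, so his hardest pair is $\{b,c\}$. He is simple, because $T$ dominates $R$ on that pair. There the difference between $T$ and $L$ is $(2,-2)$ for him and $(\frac12,-\frac12)$ for her. Hence $r\to s$.

Since $\mathcal T$ is connected, Steps 2–4 connect all independents. ∎
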